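\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prox}{\mathrm{Prox}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Plug-and-Play with Firmly Nonexpansive Denoisers Saves Only a Constant Factor of Gaussian Measurements over Convex Regularization on Finite Signal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods use denoisers that need not come from any regularizer. We determine, up to constants, what this freedom is worth in Gaussian compressed sensing when the denoiser is firmly nonexpansive. This is the standard condition under which PnP converges without strong convexity. For every such denoiser and every finite set of signals, we construct one convex regularizer with the following property. If PnP recovers a signal of the set exactly from $m$ measurements with probability above $1/2$, then the regularizer recovers it from $2.62m+O(\sqrt m)$ measurements with probability $0.99$. The bound does not depend on the dimension or on the size of the set. An example shows that the leading constant cannot be $1$. We also prove a constant-factor comparison for approximate recovery from noisy data. It holds for all signals in $\reals^d$ at a prescribed accuracy and number of measurements $m$, provided the norm of the PnP multiplier lies in a prescribed interval whose endpoints have ratio $2^{2^m}$. The regularizers are not claimed to be efficiently computable.
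\end{abstract}

\section{Introduction}
Compressed sensing recovers a signal $x\in\reals^d$ from $m<d$ measurements $y=Ax$, classically by solving
\begin{equation}
\underset{u\in\reals^d}{\mbox{minimize}}\quad g(u)\qquad\mbox{subject to}\quad Au=y
\tag{CVX}\label{eq:cvx}
\end{equation}
with a convex regularizer $g$. Splitting methods such as ADMM access $g$ only through the map
\[
\Prox_g(z)=\operatorname*{argmin}_{u}\ \{g(u)+\tfrac12\|u-z\|^2\}.
\]
Plug-and-play (PnP) methods \cite{venkat} run the same iterations with a denoiser $H:\reals^d\to\reals^d$ in place of $\Prox_g$.

Ryu, Liu, Wang, Chen, Wang and Yin \cite{ryu} proved that PnP converges when the residual $I-H$ has a small enough Lipschitz constant and the data term is strongly convex. They point out that strong convexity leaves out compressed sensing. The standard way to do without it is to require that $H$ be \emph{firmly nonexpansive}:
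\begin{equation}
\|H(z)-H(z')\|^2\le\langle H(z)-H(z'),z-z'\rangle\quad\mbox{for all }z,z'\in\reals^d.
\tag{F}\label{assumption:F}
\end{equation}
Equivalently, $H=(I+N)/2$ with $N$ nonexpansive. For example, $N$ may be a network whose layers have operator norm at most one, as in the real spectral normalization of \cite{ryu}.

Proximal operators of convex functions form a very small part of this class. They are gradients, so their Jacobians are symmetric, while \eqref{assumption:F} imposes no symmetry. For most denoisers satisfying \eqref{assumption:F}, PnP therefore does not solve a problem of the form \eqref{eq:cvx}. This is often counted among its attractions.

\paragraph{Contribution of this paper.}
We ask how many measurements the larger class can save. For Gaussian measurements the answer is a constant factor, in the following sense.
\begin{itemize}
\item For any $H$ satisfying \eqref{assumption:F} and any finite signal set, a single convex $g$ matches the exact recovery performance of PnP at each signal of the set. It uses $\frac{3+\sqrt5}{2}m+O(\sqrt m)$ measurements in place of $m$ (Theorem~\ref{thm:exact}). The same count applies to bounded infinite sets if an arbitrarily small error is allowed (Corollary~\ref{cor:bounded}).
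\item The leading constant cannot be $1$. On some finite sets, a firmly nonexpansive denoiser beats every convex regularizer by a number of measurements proportional to $d$ (Theorem~\ref{thm:twist}).
\item For noisy data and approximate recovery, a convex regularizer matches PnP up to universal constants in both the error and the number of measurements. This holds on all of $\reals^d$ for prescribed $m$ and accuracy, under a weak restriction on the size of the PnP multiplier (Theorem~\ref{thm:noisy}).
\end{itemize}
In Theorems~\ref{thm:exact} and~\ref{thm:noisy}, $g$ is fixed before the signal and the measurement matrix are chosen, just as the denoiser is.

\subsection{Prior work}
\paragraph{Plug-and-play: Practice.}
Common denoisers have nonsymmetric Jacobians \cite{reehorst}. Firmly nonexpansive and averaged networks were trained for PnP in \cite{pesquet,hertrich}. Networks with spectrally constrained layers are now known to be dense in the nonexpansive maps \cite{goujon26,murari}, so the whole class \eqref{assumption:F} is available in principle. Goujon et al.\ \cite{goujon23} nevertheless found experimentally that learned convex regularizers outperform averaged networks.

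\paragraph{Plug-and-play: Theory.}
Convergence has been proved for nonexpansive and averaged denoisers \cite{sreehari,sun,pesquet}, for denoisers with Lipschitz residual \cite{ryu}, and for denoisers that are gradients by construction \cite{cohen,hurault,pritchard}. Recovery guarantees in compressed sensing are known under a restricted eigenvalue condition \cite{liu}, for linear denoisers \cite{gavaskar}, and through state evolution for message passing \cite{metzler}. These results bound the error of a given denoiser. They do not compare it with the best convex regularizer.

\paragraph{Limits of convex regularization.}
The number of Gaussian measurements that \eqref{eq:cvx} needs is governed by the descent cones of $g$ \cite{gordon,crpw,almt}, and it is closely tied to the denoising risk of $\Prox_g$ \cite{oymak}. Optimal convex regularizers for a given model are studied in \cite{traonmilin}. The work closest in aim to ours is that of Celentano and Montanari \cite{celentano}. They prove asymptotic lower bounds for a broad class of permutation-invariant convex penalties and compare them with Bayes message passing. Rotationally invariant designs are treated in \cite{tan}. We compare convex penalties with monotone operators instead, without asymptotics and without any symmetry or independence assumption on the signal.

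\section{PNP-FBS/ADMM and their fixed points}
\label{s:fixed}
Let $f$ be a closed proper convex data term and let $\alpha>0$. We consider the two methods of \cite{ryu}. The first, for differentiable $f$, is
\begin{equation}
x^{k+1}=H(x^k-\alpha\nabla f(x^k)),\tag{PNP-FBS}
\end{equation}
and the second is
\begin{equation}
x^{k+1}=H(z^k-u^k),\quad z^{k+1}=\Prox_{\alpha f}(x^{k+1}+u^k),\quad u^{k+1}=u^k+x^{k+1}-z^{k+1}.\tag{PNP-ADMM}
\end{equation}
Define
\[
M(x)=\{v\in\reals^d: H(x+v)=x\}.
\]
A point $\hat x$ is the $x$-component of a fixed point of either method exactly when $M(\hat x)$ meets $-\alpha\partial f(\hat x)$. We then call $\hat x$ a \emph{PnP solution}.

Assumption~\eqref{assumption:F} says that $M$ is monotone:
\begin{equation}
\langle v-v',x-x'\rangle\ge0\quad\mbox{for all }v\in M(x),\ v'\in M(x').
\label{eq:mono}
\end{equation}
In that case $M$ is maximal monotone, the sets $M(x)$ and $\Fix H=\{x:0\in M(x)\}$ are closed and convex, and PNP-ADMM converges whenever a PnP solution exists \cite{bauschke}. The assumption is also forced by well-posedness for all quadratic data terms. This observation is elementary, and we do not claim it as new.

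\begin{proposition}
Fix $\alpha>0$. A map $H$ satisfies \eqref{assumption:F} if and only if every strongly convex quadratic $f$ has at most one PnP solution.
\end{proposition}
\begin{proof}
Two distinct solutions for a strongly convex $f$ violate \eqref{eq:mono}. Conversely, suppose \eqref{eq:mono} fails, and put $a=x-x'$ and $b=v'-v$, so that $\langle a,b\rangle>0$. The matrix $Q=bb^T/\langle a,b\rangle+I-aa^T/\|a\|^2$ is positive definite and $Qa=b$. Both $x$ and $x'$ are solutions when $\alpha\nabla f(u)=Q(u-x)-v$.
\end{proof}

If $f(u)$ depends only on $Au$, then every PnP solution satisfies
\begin{equation}
\hat x=H(\hat x+A^T\lambda)
\label{eq:multiplier}
\end{equation}
for some \emph{multiplier} $\lambda\in\reals^m$. For least squares, $\lambda=\alpha(y-A\hat x)$. In the noiseless problem, $f$ is the indicator function of $\{u:Au=Ax\}$, and the PnP solutions are exactly the points of this affine space that satisfy \eqref{eq:multiplier} for some $\lambda$. We say that PnP \emph{recovers $x$ from $A$} if $x$ is the unique such solution.

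Throughout, $A_m\in\reals^{m\times d}$ has independent $N(0,1)$ entries. The measurement cost of $x$ for the denoiser $H$ is
\[
m_H(x)=\min\{m\ge1:\ \mathbb{P}(\mbox{PnP recovers $x$ from $A_m$})>1/2\},
\]
with $\min\emptyset=\infty$. If $m_H(x)$ is finite, then it is at most $d$.

\section{Exact recovery via a convex regularizer}
Let $\phi=(1+\sqrt5)/2$, so that $\phi^2=(3+\sqrt5)/2<2.62$.

\begin{theorem}[Exact recovery]
\label{thm:exact}
Assume $H$ satisfies \eqref{assumption:F}. Let $\X\subset\reals^d$ be a nonempty finite set on which $m_H$ is finite. Then there is a closed convex function $g$, finite on $\X$, with the following property. For every $x\in\X$, $n\ge1$ and $t\ge0$, with probability at least $1-e^{-t^2/2}$,
\[
\|A_n(u-x)\|\ge\Bigl(\sqrt n-\phi\sqrt{m_H(x)}-13-t\Bigr)\|u-x\|
\quad\mbox{for all $u$ with }g(u)\le g(x).
\]
In particular, if $\sqrt n>\phi\sqrt{m_H(x)}+13+t$, then with this probability $x$ is the unique solution of \eqref{eq:cvx} for $A=A_n$ and $y=A_nx$.
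\end{theorem}

The bound involves neither $d$ nor $|\X|$. For instance, $\X$ may consist of all $8$-bit images of a given size that PnP can recover. This uniformity also lets us pass to infinite sets.

\begin{corollary}[Bounded sets]
\label{cor:bounded}
Assume $H$ satisfies \eqref{assumption:F}. Let $\X$ be a nonempty bounded set on which $m_H$ is finite, and let $\eta>0$. There is a closed proper convex $g$ with the following property. Let $x\in\X$ and $t\ge0$, and suppose $\kappa=\sqrt n-\phi\sqrt{m_H(x)}-13-t>0$. With probability at least $1-e^{-t^2/2}$, for all $y$ and all $\delta\ge\|y-A_nx\|+\eta\|A_n\|$, every minimizer $u$ of $g$ subject to $\|A_nu-y\|\le\delta$ satisfies $\|u-x\|\le\eta+2\delta/\kappa$.
\end{corollary}
\begin{proof}
For each $m\le d$, take a finite $\eta$-net inside $\{x\in\X:m_H(x)=m\}$, and apply Theorem~\ref{thm:exact} to the union of these nets. The net point $x_0$ assigned to $x$ is feasible. Hence $g(u)\le g(x_0)$ and $\|A_n(u-x_0)\|\le2\delta$.
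\end{proof}

One cannot obtain $g$ by integrating $M$, since $M$ need not be cyclically monotone. We use the normal cones $C_x$ of the vertices of $\conv\X$ instead. These cones tile $\reals^d$. By monotonicity, the perturbed sets $C_x+\tau M(x)$ still do not overlap, so they cannot all gain Gaussian measure. Caffarelli's contraction theorem then shows that a cone that does not gain measure must be close to a typical Gaussian vector. Its vertex is thus easy to recover by convex constraints. We remove that vertex, repeat, and let $g$ decrease rapidly along the order of removal. The argument does not depend on the relative sizes of the sets $M(x)$, which can differ arbitrarily between signals.

\section{A twisted projection: the constant exceeds one}
Theorem~\ref{thm:exact} leaves open whether the two classes have the same phase transition. They do not.

\begin{theorem}[A strict gain]
\label{thm:twist}
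There are constants $0<c_1<c_2$ and a firmly nonexpansive map $H_0:\reals^2\to\reals^2$ with the following property. For even $d$, let $H$ apply $H_0$ to each of the $d/2$ pairs of coordinates. For all large even $d$, there is a finite set $\X\subset\reals^d$ such that:
\begin{enumerate}
\item PnP recovers each $x\in\X$ from $\lceil c_1d\rceil$ Gaussian measurements with probability at least $0.99$.
\item For every convex $g$, there is an $x\in\X$ that is the unique solution of \eqref{eq:cvx} with probability at most $0.01$, given $\lfloor c_2d\rfloor$ Gaussian measurements of $x$.
\end{enumerate}
\end{theorem}

The map $H_0$ is a shifted projection onto a triangle, perturbed by a small rotational field. The rotation is the part that no regularizer can imitate. By Theorems~\ref{thm:exact} and~\ref{thm:twist}, the optimal leading constant lies in $(1,\phi^2]$. We do not know its value.

\section{More general problems: noise and approximate recovery}
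With noisy data or a trained denoiser, one expects PnP to land only near the signal. Fix $m\ge1$, an accuracy $\rho>0$ and a reference scale $s_0>0$. Call $x\in\reals^d$ \emph{reachable} if, with probability at least $1/2$, there are $\hat x$ and $\lambda$ satisfying \eqref{eq:multiplier} for $A=A_m$ together with
\begin{equation}
\|\hat x-x\|\le\rho,\qquad \|A_m(\hat x-x)\|\le\rho\sqrt m,\qquad s_0\le\|\lambda\|\le2^{2^m}s_0.
\label{eq:reach}
\end{equation}
This definition favors PnP. It asks for only one good solution, and the noise, the loss and $\alpha$ may all be chosen with knowledge of $x$ and $A_m$. The last condition in \eqref{eq:reach} is a restriction, and it excludes $\lambda=0$. Already for $m=20$, however, it allows $\|\lambda\|$ to vary over more than $300{,}000$ orders of magnitude.

\begin{theorem}[Approximate recovery]
\label{thm:noisy}
There is a universal constant $C$ with the following property. Assume $H$ satisfies \eqref{assumption:F}, and fix $m$, $\rho$ and $s_0$. There is a closed proper convex $g$ such that for every reachable $x\in\reals^d$ and every $n\ge Cm$, the following holds with probability at least $1-2e^{-n/32}$. For all $y$ with $\|y-A_nx\|\le\rho\sqrt n$, the problem
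\[
\mbox{minimize}\quad g(u)\qquad\mbox{subject to}\quad\|A_nu-y\|\le C\rho\sqrt n
\]
has a solution, and every solution satisfies $\|u-x\|\le5C\rho$.
\end{theorem}

\section{Conclusion}
In the Gaussian compressed sensing problems considered here, firmly nonexpansive denoisers can improve on convex regularization, but only by a constant factor. On a finite signal set, a lower bound on the number of measurements that holds for all convex regularizers therefore also holds, up to that factor, for all such denoisers, whatever their architecture or training.

The comparison is statistical. A network may be much cheaper to evaluate than the regularizer that matches it. Our results also do not cover structured measurements, or denoisers that satisfy the Lipschitz residual condition of \cite{ryu} but not \eqref{assumption:F}. These are the places where larger gains remain possible.

\begin{thebibliography}{99}
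\small
\bibitem{afriat} S. Afriat. The construction of utility functions from expenditure data. \emph{Int. Econ. Rev.}, 1967.
\bibitem{almt} D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 2014.
\bibitem{bauschke} H. Bauschke, P. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.
\bibitem{brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 1991.
\bibitem{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.
\bibitem{celentano} M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
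\bibitem{chewi} S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.
\bibitem{cohen} R. Cohen, Y. Blau, D. Freedman, E. Rivlin. It has potential: gradient-driven denoisers for convergent solutions to inverse problems. \emph{NeurIPS}, 2021.
\bibitem{cordero} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 2002.
\bibitem{foygel} R. Foygel, L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{gavaskar} R. Gavaskar, C. Athalye, K. Chaudhury. On exact and robust recovery for plug-and-play compressed sensing. arXiv:2207.13031.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\reals^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
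\bibitem{goujon26} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
\bibitem{goujon23} A. Goujon, S. Neumayer, P. Bohra, S. Ducotterd, M. Unser. A neural-network-based convex regularizer for inverse problems. \emph{IEEE Trans. Comput. Imaging}, 2023.
\bibitem{hertrich} J. Hertrich, S. Neumayer, G. Steidl. Convolutional proximal neural networks and plug-and-play algorithms. arXiv:2011.02281.
\bibitem{hurault} S. Hurault, A. Leclaire, N. Papadakis. Gradient step denoiser for convergent plug-and-play. \emph{ICLR}, 2022.
\bibitem{liu} J. Liu, M. S. Asif, B. Wohlberg, U. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. \emph{NeurIPS}, 2021.
\bibitem{mccann} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
\bibitem{metzler} C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2016.
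\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 1965.
\bibitem{murari} D. Murari, T. Furuya, C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
\bibitem{oymak} S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 2016.
\bibitem{pesquet} J.-C. Pesquet, A. Repetti, M. Terris, Y. Wiaux. Learning maximally monotone operators for image recovery. \emph{SIAM J. Imaging Sci.}, 2021.
\bibitem{pritchard} H. Pritchard, R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087.
\bibitem{reehorst} E. Reehorst, P. Schniter. Regularization by denoising: clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{ryu} E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, W. Yin. Plug-and-play methods provably converge with properly trained denoisers. \emph{ICML}, 2019.
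\bibitem{schechtman} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 2006.
\bibitem{sreehari} S. Sreehari et al. Plug-and-play priors for bright field electron tomography and sparse interpolation. \emph{IEEE Trans. Comput. Imaging}, 2016.
\bibitem{sun} Y. Sun, B. Wohlberg, U. Kamilov. An online plug-and-play algorithm for regularized image reconstruction. \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{tan} B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{traonmilin} Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference}, 2024.
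\bibitem{venkat} S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. \emph{IEEE GlobalSIP}, 2013.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\newpage
\section{Preliminaries}
We write $Z$ for a standard Gaussian vector, and $\gamma$ for both its law and its density. For a set $\Omega$ of unit vectors, let $\omega(\Omega)=\E\sup_{u\in\Omega}\langle Z,u\rangle$, with $\omega(\emptyset)=0$. For a closed convex cone $K$, we let $\omega(K)$ refer to the unit vectors of $K$, and we write $K^\circ$ for its polar.

We use three standard facts without further comment.
\begin{itemize}
\item An $L$-Lipschitz function $F$ of a standard Gaussian vector is $L$-subgaussian about its mean and has variance at most $L^2$. By Cantelli's inequality, if $F\le a$ with probability at least $p$, then $\E F\le a+L\sqrt{(1-p)/p}$.
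\item For $K\neq\{0\}$, $\dist(z,K^\circ)$ is the positive part of the maximum of $\langle z,u\rangle$ over unit vectors $u\in K$. Hence $\omega(K)\le\E\dist(Z,K^\circ)\le\omega(K)+1$.
\item For a Lipschitz vector field $G$, Gaussian integration by parts gives $\E\langle Z,G(Z)\rangle=\E\tr\nabla G(Z)$.
\end{itemize}

\begin{lemma}[\cite{gordon}]
\label{lem:gordon}
Let $\Omega$ be a nonempty set of unit vectors.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-t^2/2}$, $\inf_{u\in\Omega}\|A_nu\|\ge\sqrt n-1-\omega(\Omega)-t$.
\item[(b)] The quantity $F=\min_{\|\lambda\|=1}\sup_{u\in\Omega}\langle\lambda,A_mu\rangle$ satisfies $\E F\ge\omega(\Omega)-\sqrt m$. Since $F$ is $1$-Lipschitz in $A_m$, it follows that $\omega(\Omega)\le\sqrt m+1$ whenever $\mathbb{P}(F\le0)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{almt}]
\label{lem:almt}
Let $K\subset\reals^d$ be a closed convex cone, let $\delta(K)=\E\dist^2(Z,K^\circ)$, and let $a>0$. The probability that $K\cap\ker A_m=\{0\}$ is at most $4e^{-a^2/8}$ if $m\le\delta(K)-a\sqrt d$. It is at least $1-4e^{-a^2/8}$ if $m\ge\delta(K)+a\sqrt d$.
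\end{lemma}

\begin{lemma}[\cite{brenier,mccann,caffarelli}; see also \cite{chewi}]
\label{lem:caff}
Let $q$ be a finite mixture of translates of $\gamma$, so that $-\nabla^2\log q\preceq I$. Let $C\subset\reals^d$ be closed and convex with nonempty interior. There is a $1$-Lipschitz gradient of a convex function, $T:\reals^d\to C$, that pushes $q$ forward to $\gamma$ conditioned on $C$. Almost everywhere,
\[
\gamma(T(z))\det\nabla T(z)=\gamma(C)\,q(z),
\]
and in particular $0\prec\nabla T(z)\preceq I$.
\end{lemma}

\begin{lemma}
\label{lem:area}
If $G:\reals^d\to\reals^d$ is Lipschitz and monotone, with values in a Borel set $D$, then
\[
\int\gamma(G(z))\det\nabla G(z)\,dz\le\gamma(D).
\]
\end{lemma}
\begin{proof}
The determinant is nonnegative. The fibers of a continuous monotone map are convex, so $G$ is injective on the set where $\nabla G$ exists and is nonsingular. Apply the area formula to that set.
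\end{proof}

\begin{lemma}
\label{lem:hit}
Let $\Omega\subset\reals^d$ be closed. Suppose that, with probability at least $1/4$, $A_m^T\lambda\in\Omega$ for some unit vector $\lambda$. Then $\E\dist^2(Z,\Omega)\le Cm$ for a universal constant $C$.
\end{lemma}
\begin{proof}
Put $F(\lambda)=\dist(A_m^T\lambda,\Omega)$. For unit vectors $\lambda,\lambda'$, the vectors $A_m^T(\lambda+\lambda')$ and $A_m^T(\lambda-\lambda')$ are independent. Given the first, $F(\lambda)-F(\lambda')$ is an odd $1$-Lipschitz function of the second. It is therefore centered and $\|\lambda-\lambda'\|$-subgaussian. For a fixed unit vector $\lambda_0$, Dudley's inequality \cite{vershynin} gives $\E\sup_{\|\lambda\|=1}|F(\lambda)-F(\lambda_0)|\le C'\sqrt m$. By Markov's inequality and the hypothesis, $F(\lambda_0)\le8C'\sqrt m$ with probability at least $1/8$. Finally, $F(\lambda_0)$ has the law of the $1$-Lipschitz function $\dist(Z,\Omega)$.
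\end{proof}

\paragraph{References.}
The increment argument in Lemma~\ref{lem:hit} is Schechtman's \cite{schechtman}. Lemma~\ref{lem:scale} below is related to the comparisons between a subdifferential and its cone in \cite{almt,foygel}. The Jacobian calculations in Lemmas~\ref{lem:vertex} and~\ref{lem:merge} follow the transport method for Gaussian inequalities \cite{mccann,cordero}. For constant denoisers, Lemma~\ref{lem:merge} also follows from Talagrand's inequality \cite{talagrand}. Representing an order on finitely many points by a convex function is in the spirit of \cite{afriat}. The last step of the proof of Theorem~\ref{thm:noisy} is a version of the known passage from denoising to compressed sensing \cite{crpw,oymak}.

\section{Proofs of main results}
\subsection{Exact recovery}
In this subsection $H$ and $\X$ are as in Theorem~\ref{thm:exact}, and
\[
r_x=\sqrt{m_H(x)}+7.
\]
We first show that one fixed dilate of $M(x)$ is close to a typical Gaussian vector.

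\begin{lemma}
\label{lem:scale}
For every $x\in\X\setminus\Fix H$, there is a nonempty compact convex set $P_x\subset M(x)$ such that
\[
\min_{s\ge0}\E\dist^2(Z,sP_x)\le r_x^2.
\]
\end{lemma}
\begin{proof}
Let $m=m_H(x)$. The set $M(x)$ meets $\range A_m^T$ with probability above $1/2$. The same is then true of its intersection $P_x$ with a sufficiently large closed ball. Since $0\notin P_x$, the cone $N=\bigcup_{s\ge0}sP_x$ is closed, $N^\circ\ne\{0\}$, and all minima over $s$ below are attained.

When $P_x$ meets $\range A_m^T$, some unit vector $\lambda$ has $A_m^T\lambda\in N$, and so $\langle\lambda,A_mu\rangle\le0$ for all $u\in N^\circ$. By Lemma~\ref{lem:gordon}(b), the function $k(z)=\dist(z,N)$ satisfies $\E k(Z)\le\sqrt m+2$.

The function $s\mapsto\dist(z,sP_x)$ is convex on $[0,\infty)$, with minimum $k(z)$. Let $\bar s$ be a median of its smallest minimizer when $z=Z$. Let $k_-(z)$ and $k_+(z)$ be its minima over $s\le\bar s$ and over $s\ge\bar s$. By convexity, one of these equals $k(z)$ and the other equals the value at $\bar s$. Hence
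\[
\dist(z,\bar sP_x)=k_-(z)+k_+(z)-k(z).
\]
Each of the functions $k_\pm-k$ is $2$-Lipschitz and vanishes with probability at least $1/2$, so each has mean at most $2$. Thus $\E\dist(Z,\bar sP_x)\le\sqrt m+6$. The variance is at most $1$, and the lemma follows.
\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lem:vertex}
Let $\Y\subset\X$ with $\Y\not\subset\Fix H$. Then $\conv\Y$ has a vertex $x\notin\Fix H$ with
\[
\omega(\cone(\Y-x))\le\phi\,r_x.
\]
\end{lemma}
\begin{proof}
Since $\Fix H$ is convex, some vertex lies outside it. For each vertex $x$, let $C_x=\cone(\Y-x)^\circ$ be its normal cone. These cones have nonempty interiors, and $\sum_x\gamma(C_x)=1$.

For vertices in $\Fix H$, put $P_x=\{0\}$. For the other vertices, take $P_x$ from Lemma~\ref{lem:scale}, and let $s_x$ attain the minimum there. If some $s_x=0$, then $d\le r_x^2$ and this vertex satisfies the claim. So assume that all $s_x$ are positive.

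\emph{Step 1: the perturbed cones do not overlap.} Let $x\ne x'$ be vertices and let $\tau>0$. By \eqref{eq:mono} and the definition of a normal cone,
\[
\langle u-u',x-x'\rangle\ge0\quad\mbox{for all }u\in C_x+\tau P_x,\ u'\in C_{x'}+\tau P_{x'}.
\]
The two sets are thus separated by a hyperplane. Therefore
\begin{equation}
\sum_x\gamma(C_x+\tau P_x)\le1=\sum_x\gamma(C_x).
\label{eq:packing}
\end{equation}

\emph{Step 2: a lower bound on each term.} Fix a vertex $x\notin\Fix H$. Let $T$ be the map of Lemma~\ref{lem:caff} for $q=\gamma$ and $C=C_x$. Let $p$ be the projection onto $s_xP_x$. It is a bounded gradient of a convex function, with $0\preceq\nabla p\preceq I$ almost everywhere.

Put $h=\tau/s_x$. The map $T+hp$ is Lipschitz and monotone, with values in $C_x+\tau P_x$. Lemmas~\ref{lem:caff} and~\ref{lem:area} give
\[
\frac{\gamma(C_x+\tau P_x)}{\gamma(C_x)}\ge\E\Bigl[e^{-h\langle T,p\rangle-h^2\|p\|^2/2}\det\bigl(I+h(\nabla T)^{-1}\nabla p\bigr)\Bigr],
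\]
where all functions are evaluated at $Z$. The matrix $(\nabla T)^{-1}\nabla p$ has nonnegative eigenvalues, and $(\nabla T)^{-1}\succeq2I-\nabla T$. So the determinant is at least $1+h\tr((2I-\nabla T)\nabla p)$. This trace and $p$ are bounded, and $T$ is Lipschitz. We may therefore expand in $h$, which gives
\[
\gamma(C_x+\tau P_x)\ge\gamma(C_x)\Bigl(1+\frac{\tau}{s_x}D_x\Bigr)-O(\tau^2),
\qquad D_x=\E\bigl[\tr((2I-\nabla T)\nabla p)-\langle T,p\rangle\bigr].
\]
Insert this in \eqref{eq:packing} and let $\tau\downarrow0$. The vertices in $\Fix H$ cancel, and we obtain $\sum_{x\notin\Fix H}\gamma(C_x)D_x/s_x\le0$. Hence $D_x\le0$ for some vertex $x\notin\Fix H$.

\emph{Step 3: this vertex works.} Put
\[
w=Z-T(Z),\qquad e=Z-p(Z),\qquad B=I-\nabla T(Z),\qquad Q=I-\nabla p(Z).
\]
Both matrices lie between $0$ and $I$. Integration by parts gives $\E\tr B=\E\langle Z,w\rangle$ and $\E\tr Q=\E\langle Z,e\rangle$. Consequently,
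\begin{equation}
D_x=\E\tr\bigl((I+B)(I-Q)\bigr)-\E\langle Z-w,Z-e\rangle=2\E\langle Z,w\rangle-\E\tr(BQ)-\E\langle w,e\rangle.
\label{eq:Dx}
\end{equation}
Conditioning $\gamma$ on a cone does not change the law of the norm. So $\E\|T(Z)\|^2=\E\|Z\|^2$, which means that
\[
2\E\langle Z,w\rangle=\E\|w\|^2.
\]
By the choice of $s_x$, the function $a\mapsto\E\|Z-ap(Z)\|^2$ on $(0,\infty)$ is minimized at $a=1$. So $\E\langle e,p(Z)\rangle=0$, and
\[
\E\tr(BQ)\le\E\tr Q=\E\langle Z,e\rangle=\E\|e\|^2\le r_x^2.
\]
Write $W=(\E\|w\|^2)^{1/2}$. Then $D_x\le0$ and \eqref{eq:Dx} give $W^2\le r_x^2+r_xW$, that is, $W\le\phi r_x$. Since $T(Z)\in C_x$, we conclude that
\[
\omega(\cone(\Y-x))\le\E\dist(Z,C_x)\le W\le\phi r_x.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Let $\X_0=\X\cap\Fix H$. Starting from $\X$, repeatedly remove the vertex given by Lemma~\ref{lem:vertex}, until only $\X_0$ remains. List the removed points in reverse order as $x_1,\dots,x_N$, and put $\X_j=\X_0\cup\{x_1,\dots,x_j\}$. Then $x_j\notin\conv\X_{j-1}$ and $\omega(\cone(\X_j-x_j))\le\phi r_{x_j}$.

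For a large number $\Gamma>1$, assign height $0$ to the points of $\X_0$ and height $\Gamma^j$ to $x_j$. Let $g(u)$ be the least average height over all representations of $u$ as a convex combination of points of $\X$. Set $g=\infty$ outside $\conv\X$. This function is polyhedral and convex. Define
\[
\Omega_x=\{(u-x)/\|u-x\|:\ u\ne x,\ g(u)\le g(x)\}.
\]
We claim that $\omega(\Omega_x)\le\phi r_x+1/2$ for all $x\in\X$. Since $7\phi+3/2<13$, the theorem then follows from Lemma~\ref{lem:gordon}(a). There is nothing to prove when $\Omega_x$ is empty.

Consider first $x=x_j$, and let $u\ne x_j$ satisfy $g(u)\le g(x_j)\le\Gamma^j$. In an optimal representation of $u$, let $a$ be the weight on $\X_{j-1}$ and let $b$ be the weight on $\X\setminus\X_j$. Comparing heights gives $b(\Gamma-1)\le a$. Hence $a>0$, and
\[
(u-x_j)/a=(c-x_j)+O(1/\Gamma)\quad\mbox{for some }c\in\conv\X_{j-1}.
\]
The norm $\|c-x_j\|$ is bounded below by a positive constant that does not depend on $u$ or $\Gamma$. So, uniformly in $u$, the direction of $u-x_j$ is within $O(1/\Gamma)$ of a unit vector of $\cone(\X_j-x_j)$. The claim holds for all $j$ once $\Gamma$ is large enough.

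Now let $x\in\X_0$ and $m=m_H(x)$. Here $g(u)\le g(x)=0$ forces $u\in\conv\X_0$, so $\Omega_x$ lies in $K=\cone(\X_0-x)$. Every point of $\conv\X_0\subset\Fix H$ satisfies \eqref{eq:multiplier} with $\lambda=0$. Thus $K\cap\ker A_m=\{0\}$ whenever PnP recovers $x$ from $A_m$.

If $K$ is a subspace, it follows that $\dim K\le m$ and $\omega(K)\le\sqrt m$. Otherwise, choose $k\in K$ with $-k\notin K$. When $K\cap\ker A_m=\{0\}$, we have $-A_mk\notin A_mK$. The convex cone $A_mK$ is then not all of $\reals^m$, so some unit vector $\lambda$ satisfies $\langle\lambda,A_mu\rangle\le0$ on $K$. Lemma~\ref{lem:gordon}(b) gives $\omega(K)\le\sqrt m+1$. This proves the claim.
\end{proof}

\subsection{The twisted projection}
Let $\Delta\subset\reals^2$ be the triangle with vertices $a_1=(0,0)$, $a_2=(1,0)$ and $a_3=(0,1)$. Let $N_i$ be its normal cone at $a_i$, and let $J$ be the counterclockwise rotation by $\pi/2$. For $b\in\reals^2$ and a planar Gaussian $Z$, define
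\[
f_i(b)=\E\dist^2(Z+b,N_i).
\]

\begin{lemma}
\label{lem:twist}
There are a positive probability vector $(p_1,p_2,p_3)$, a point $b\in\reals^2$ and a number $\theta$ such that
\[
\kappa_1:=\sum_ip_if_i(b+\theta Ja_i)\ <\ \kappa_2:=\min_{b'\in\reals^2}\sum_ip_if_i(b').
\]
\end{lemma}
\begin{proof}
The function $f_i$ is convex, and $\nabla f_i(b)$ is twice the mean projection of $Z+b$ onto the tangent cone $N_i^\circ$. Thus
\[
\nabla f_i(b)=2\sum_{j\ne i}\ell_{ij}(b)(a_j-a_i)
\]
with smooth positive coefficients $\ell_{ij}$. We first show that
\[
\Lambda(b)=\log\frac{\ell_{12}\ell_{23}\ell_{31}}{\ell_{13}\ell_{21}\ell_{32}}
\]
is not identically zero.

Consider a planar cone with unit edge vectors $u,u'$ and angle $\beta$. Let $u_*,u_*'$ be the dual basis, and write the projection of $z$ onto the cone as $c(z)u+c'(z)u'$. Then $c(z)=\langle z,u_*\rangle$ inside the cone, $c(z)=\langle z,u\rangle$ in the adjacent right-angled sector on the side of $u$, and $c(z)=0$ elsewhere. Integration in polar coordinates gives
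\[
\E c(Z)=\frac{1+\tan(\beta/2)}{\sqrt{8\pi}},\qquad \E\nabla c(Z)=\frac u4+\frac{\beta}{2\pi}u_*.
\]
The same formulas hold for $c'$, and $u_*-u_*'=(u-u')/(1-\cos\beta)$. So the gradient of $\log\bigl(\E c(Z+b)/\E c'(Z+b)\bigr)$ at $b=0$ is $\sqrt{8\pi}\,k(\beta)(u-u')$, where
\[
k(\beta)=\frac{1}{1+\tan(\beta/2)}\Bigl(\frac14+\frac{\beta}{2\pi(1-\cos\beta)}\Bigr).
\]
At our three vertices this equals $k_1=1/4$ and $k_2=k_3=(2\sqrt2+1)/8$. Summing over the vertices,
\[
\frac{\nabla\Lambda(0)}{\sqrt{8\pi}}=\sum_{(i,j)\in\{(1,2),(2,3),(3,1)\}}(k_i+k_j)\frac{a_j-a_i}{\|a_j-a_i\|}=\frac{\sqrt2-1}{8}\,(1,-1)\ne0.
\]

Fix $b$ with $\Lambda(b)\ne0$, and let $p$ be the stationary law of the three-state Markov chain with rates $\ell_{ij}(b)$. Stationarity gives $\sum_ip_i\nabla f_i(b)=0$, so $b$ attains $\kappa_2$. On the other hand,
\[
\frac{d}{d\theta}\sum_ip_if_i(b+\theta Ja_i)\Big|_{\theta=0}=2(p_2\ell_{23}-p_3\ell_{32}).
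\]
If this vanished, stationarity would give $p_i\ell_{ij}=p_j\ell_{ji}$ on all three edges, and hence $\Lambda(b)=0$. So a small $\theta$ of the appropriate sign proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:twist}}]
Use the notation of Lemma~\ref{lem:twist}, and choose $\kappa_1<2c_1<2c_2<\kappa_2$. Let $N_\Delta$ be the normal cone operator of $\Delta$. Since $J$ is skew-symmetric, the operator
\[
M_0(a)=N_\Delta(a)-b-\theta Ja
\]
is maximal monotone. So $H_0=(I+M_0)^{-1}$ is firmly nonexpansive. For $d=2k$, choose integers $n_i=p_ik+O(1)$ with sum $k$. Let $\X$ consist of the sequences $x=(a_{i(1)},\dots,a_{i(k)})$ in which each $a_i$ occurs $n_i$ times.

\emph{PnP.} For $x\in\X$, the set $M(x)=\prod_lM_0(a_{i(l)})$ has nonempty interior. The cone $K=\{h:\langle h,v\rangle\le0\mbox{ for all }v\in M(x)\}$ satisfies
\[
\delta(K)\le\E\dist^2(Z,M(x))=\kappa_1k+O(1).
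\]
Let $m=\lceil c_1d\rceil$. By Lemma~\ref{lem:almt}, $K\cap\ker A_m=\{0\}$ with probability tending to $1$. On this event, $\range A_m^T$ contains an interior point $v$ of $M(x)$, since otherwise a separating vector would lie in $K\cap\ker A_m$. So $x$ is a PnP solution.

Suppose $x'\ne x$ is another solution, with $v'\in M(x')\cap\range A_m^T$. Then $\langle v-v',x-x'\rangle=0$. Moving $v$ slightly in the direction $x'-x$ contradicts \eqref{eq:mono}. Hence PnP recovers $x$.

\emph{Convex regularizers.} Given a convex $g$, let $x$ maximize $g$ over $\X$. Then $g\le g(x)$ on $\conv\X$. By integrality of the transportation polytope,
\[
\conv\X=\Bigl\{u\in\Delta^k:\sum_lu_l=\sum_in_ia_i\Bigr\}.
\]
So the polar of $K'=\cone(\X-x)$ is $\prod_lN_{i(l)}+\{(b',\dots,b'):b'\in\reals^2\}$, and
\[
\frac{\delta(K')}{k}=\E\min_{b'}\frac1k\sum_{l=1}^k\dist^2(Z_l+b',N_{i(l)}).
\]
By the law of large numbers, the convex functions being minimized converge pointwise in probability to $\sum_ip_if_i$. This limit is coercive, so their minima converge in probability to $\kappa_2$. Fatou's lemma gives $\delta(K')\ge(\kappa_2-o(1))k$. By symmetry, $\delta(K')$ does not depend on $x$.

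Let $m=\lfloor c_2d\rfloor$. By Lemma~\ref{lem:almt}, $\ker A_m$ contains a nonzero vector of $K'$ with probability tending to $1$. On this event, some $u\ne x$ in $\conv\X$ is feasible for \eqref{eq:cvx}, and $g(u)\le g(x)$.
\end{proof}

\subsection{Approximate recovery}
For a firmly nonexpansive map $G$, define
\[
\mathcal{L}(G,x)=\E\|e\|^2+\E\langle Z,e\rangle,\qquad e=G(x+Z)-x.
\]
Both terms are nonnegative. By rescaling the signal space, we may assume that $\rho=\sqrt m$. All implied constants in this subsection are universal. For $j=-1,0,\dots,2^m-1$, let
\[
H_j=\bigl(I+M/(2^js_0)\bigr)^{-1}.
\]
These maps are firmly nonexpansive and defined everywhere.

\begin{lemma}
\label{lem:denoise}
For every reachable $x$, there is an index $j$ with $\mathcal{L}(H_j,x)=O(m)$.
\end{lemma}
\begin{proof}
Condition on the event that \eqref{eq:multiplier} and \eqref{eq:reach} have a solution, and let $s$ be a median of the smallest admissible $\|\lambda\|$. Put $I_-=[s_0/s,1]$ and $I_+=[1,2^{2^m}s_0/s]$. Let $\Omega_\pm$ be the closed set of vectors $z$ for which there are $t\in I_\pm$ and $h\in\reals^d$ with
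\begin{equation}
tsz\in M(x+h),\qquad\|h\|\le\sqrt m,\qquad|\langle z,h\rangle|\le m.
\label{eq:omega}
\end{equation}
Taking $z=A_m^T\lambda/\|\lambda\|$ and $h=\hat x-x$ shows that both sets satisfy the hypothesis of Lemma~\ref{lem:hit}. Thus $\E\dist^2(Z,\Omega_\pm)=O(m)$.

Choose measurably nearest points $z_\pm\in\Omega_\pm$ to $Z$, together with $t_\pm$ and $h_\pm$ as in \eqref{eq:omega}. Since $t_-\le1\le t_+$, we can pick one of the two triples at random so that the chosen triple $(z,t,h)$ has $\E[t\mid Z]=1$. Then
\[
\E[tz\mid Z]=Z-\zeta\quad\mbox{with}\quad\E\|\zeta\|^2=O(m).
\]
We also have $\E[t\,|\langle z,h\rangle|]\le m$ and $\E|\langle Z,h\rangle|\le m+\sqrt m\,\E\|Z-z\|=O(m)$.

Choose $j$ so that $c=s/(2^js_0)\in[2,4)$. Let $Z'=(2/c)Z+(1-4/c^2)^{1/2}Z''$, where $Z''$ is a standard Gaussian independent of everything else. Put $e=H_j(x+Z')-x$. Applying \eqref{eq:mono} at $x+e$ and $x+h$ gives
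\[
\langle Z'-e-ctz,\ e-h\rangle\ge0.
\]
Since $e$ is a function of $Z'$ and $\E[cZ\mid Z']=2Z'$, we have $\E\langle ctz,e\rangle=2\E\langle Z',e\rangle-c\E\langle\zeta,e\rangle$. Also, $\E\langle Z',h\rangle=(2/c)\E\langle Z,h\rangle$. Taking expectations therefore yields
\[
\E\|e\|^2+\E\langle Z',e\rangle\le\E\langle c\zeta+h,e\rangle-\frac2c\E\langle Z,h\rangle+c\,\E[t\langle z,h\rangle].
\]
The right side is $O(\sqrt m)(\E\|e\|^2)^{1/2}+O(m)$, and the lemma follows.
\end{proof}

The index $j$ depends on the signal. The next lemma merges all the $H_j$ into one proximal operator. Let $\mathcal{P}$ be the set of proximal operators of closed proper convex functions. By Moreau's theorem \cite{moreau}, $\mathcal{P}$ is the set of $1$-Lipschitz gradients of convex functions. It is convex, closed under locally uniform limits, and invariant under $G\mapsto I-G$.

\begin{lemma}
\label{lem:merge}
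Let $G_1,\dots,G_N$ be firmly nonexpansive. Let $X$ be a finitely supported random vector with a label $j=j(X)\in\{1,\dots,N\}$. Then some $G\in\mathcal{P}$ satisfies
\[
\E\mathcal{L}(G,X)\le9\,\E\mathcal{L}(G_j,X)+6\log N.
\]
\end{lemma}
\begin{proof}
Let $Y=X+Z$, with $Z$ independent of $X$, and let $q$ be the density of $Y$. Let $T$ be the map of Lemma~\ref{lem:caff} with $C=\reals^d$, and set $G=I-T$. Put
\[
w=G(Y)-X=Z-T(Y),\qquad e=G_j(Y)-X.
\]
Since $T(Y)$ is a standard Gaussian, $\E\|w\|^2=2\E\langle Z,w\rangle$.

The maps $F_i=(T+I-G_i)/2$ are Lipschitz and monotone, and $F_j(Y)=Z-(w+e)/2$. By Lemma~\ref{lem:area},
\[
\E\,\frac{\gamma(F_j(Y))\det\nabla F_j(Y)}{q(Y)}\le\sum_{i=1}^N\int\gamma(F_i)\det\nabla F_i\le N.
\]
Substituting $q=\gamma(T)\det\nabla T$ and applying Jensen's inequality gives
\begin{equation}
\E\Bigl[\frac{\langle Z,e-w\rangle}{2}+\frac{\|w\|^2}{2}-\frac{\|w+e\|^2}{8}+\log\frac{\det\nabla F_j(Y)}{\det\nabla T(Y)}\Bigr]\le\log N.
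\label{eq:jensen}
\end{equation}

Let $B=I-\nabla T(Y)$, and let $Q$ be the symmetric part of $\nabla G_j(Y)$. Then $0\preceq B\prec I$ and $0\preceq Q\preceq I$. Put $R=2e^{B/2}-I$. Comparing power series shows that $R\preceq(I-B)^{-1}$. Adding a skew-symmetric matrix to a positive definite one cannot decrease the determinant. Moreover, $\det(I+(I-Q)R')$ is increasing in $R'\succeq0$. Hence
\[
\frac{\det\nabla F_j}{\det\nabla T}\ge\det\frac{I+(I-Q)(I-B)^{-1}}{2}\ge\det\frac{I+(I-Q)R}{2}=e^{\tr B/2}\det(I-QK),
\]
where $K=R(I+R)^{-1}=I-e^{-B/2}/2$. Since $0\preceq K\preceq0.7I$, the eigenvalues of $QK$ lie in $[0,0.7]$. On this interval $\log(1-a)\ge-2a$. So the logarithm in \eqref{eq:jensen} is at least $\frac12\tr B-2\tr Q$.

Now use $\E\tr B=\E\langle Z,w\rangle$, $\E\tr Q=\E\langle Z,e\rangle$ and $\|w+e\|^2\le2\|w\|^2+2\|e\|^2$ in \eqref{eq:jensen}. This gives
\[
\E\|w\|^2\le\E\|e\|^2+6\E\langle Z,e\rangle+4\log N.
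\]
The lemma follows because $\E\mathcal{L}(G,X)=\frac32\E\|w\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:noisy}}]
Apply Lemmas~\ref{lem:denoise} and~\ref{lem:merge} with $N=2^m+1$. They give a universal constant $C_0$ such that, for every finitely supported $X$ with reachable values, some $G\in\mathcal{P}$ has $\E\mathcal{L}(G,X)<C_0^2m$.

The functional $\mathcal{L}(\cdot,x)$ is convex. By the separating hyperplane theorem, for any finite set of reachable points, some $G\in\mathcal{P}$ therefore has $\mathcal{L}(G,x)\le C_0^2m$ at each of them. Each set $\{G\in\mathcal{P}:\mathcal{L}(G,x)\le C_0^2m\}$ is compact under locally uniform convergence, by the Arzel\`a--Ascoli theorem and dominated convergence. By the finite intersection property, a single $G=\Prox_g$ satisfies this bound at every reachable $x$.

Fix a reachable $x$. Put $r=C_0\sqrt m$, $w=G(x+Z)-x$ and $\bar x=x+\E w$. Then $\|\bar x-x\|\le r$. The function $g\circ G$ has at most quadratic growth, being the Moreau envelope of $g$ minus $\frac12\|(I-G)(\cdot)\|^2$. So Jensen's inequality gives $g(\bar x)\le\E g(x+w)<\infty$.

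Since $Z-w\in\partial g(x+w)$, every $u$ with $g(u)\le g(\bar x)$ satisfies
\[
\langle Z,u-\bar x\rangle\le\langle w,u-\bar x\rangle+\langle Z-w,w-\E w\rangle+g(\bar x)-g(x+w).
\]
Let $\Omega=\{(u-\bar x)/r:\ g(u)\le g(\bar x),\ \|u-\bar x\|=r\}$. Taking the supremum over $u$ and then the expectation gives $r\,\omega(\Omega)\le r\,\E\|w\|+\E\langle Z,w\rangle\le2r^2$.

Set $C=(8C_0+4)^2$ and let $n\ge Cm$. Apply Lemma~\ref{lem:gordon}(a) with $t=\sqrt n/4$, and use convexity of the sublevel set. With probability at least $1-e^{-n/32}$,
\[
\|A_n(u-\bar x)\|\ge\tfrac12\sqrt n\,\|u-\bar x\|\quad\mbox{whenever }g(u)\le g(\bar x)\mbox{ and }\|u-\bar x\|\ge r.
\]
With probability at least $1-e^{-n/2}$, we also have $\|A_n(\bar x-x)\|\le2r\sqrt n$.

Suppose both events hold, and recall that $\rho=\sqrt m$. Then $\bar x$ is feasible, because $2C_0+1\le C$. Every feasible $u$ with $g(u)\le g(\bar x)$ satisfies $\|A_n(u-\bar x)\|\le2C\rho\sqrt n$, and hence $\|u-\bar x\|\le4C\rho$. These points form a nonempty compact set, so a minimizer exists. Every minimizer lies within $4C\rho+C_0\rho\le5C\rho$ of $x$.
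\end{proof}

\end{document}
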